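# The Size of the Sparsest Structural Equation Model That Fits a Large Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood (PL) for structural equation modeling (SEM) looks for the sparsest model that fits. We determine the size of that model when the population is a confirmatory factor model and the search may add latent variables. Let there be $P\to\infty$ items, $q$ factors and $s\ge P$ nonzero loadings, with $q^2=o(s)$ and $Pq/s=P^{o(1)}$. Assume that the mean item variance is bounded and that the factor and error covariance matrices have eigenvalues bounded away from zero and infinity. For a polynomially small $\delta$, put
$$\kappa=\frac{\log(P/\delta)}{\log(P/\delta)+2\log s}.$$
For all values of the loadings, some recursive model with at most $(\kappa+o(1))s+P$ paths and covariances has likelihood discrepancy at most $\delta$. For random loadings and one marker per factor, with high probability no recursive model with fewer than $(\kappa-o(1))s-P$ does. When $q=P^{o(1)}$, the lower bound also covers models with feedback. In that case, with such loadings, $N=P^a$ normal observations ($a>2$) and a count penalty slightly heavier than BIC, the selected model has size $sa/(a+2)$, up to $P+o(s)$. We also give a finite-sample lower bound on the sample size at which AIC or BIC can select the true model.

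## Introduction

PL methods let sparsity choose among structural equation models (Huang, Chen, & Weng, 2017; Jacobucci, Grimm, & McArdle, 2016). Huang et al. take the sparsest best-fitting parameter as their target. They prove a global oracle property and the consistency of BIC for a fixed number of variables, provided that the whole search space is identified. Later consistency results allow unidentified search spaces (Asiaee, Pal, O'Quinn, & Long, 2026; Yoshida & Yoshida, 2023) or unknown latent structure (Ng et al., 2024; Nguyen & Hirose, 2026). They too keep the model fixed as the sample grows.

There are reasons to doubt that this limit describes a large search. Specification searches capitalize on sampling error (MacCallum, Roznowski, & Necowitz, 1992), and models of equal size can differ in their ability to fit (Preacher, 2006). The closest statistical result is due to Uhler, Raskutti, Bühlmann, and Yu (2013). They showed that many parameter values of a path model nearly satisfy an additional conditional independence. These works do not determine how many parameters a search can remove from a true model.

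We answer this question for confirmatory factor models, up to one parameter per item and a lower-order term. The reduction occurs at every parameter value, and it is a property of the population, so replication does not reveal it. The reason is that a path carries information in its position as well as in its coefficient. In a diagram with about $s$ paths, the position turns out to be worth $\log s$ nats.

## Theorems and Proofs

For a matrix, $\|\cdot\|$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms. The $i$th coordinate vector is $e_i$. The letter $C$ stands for constants that may change between occurrences and depend at most on the constant $M$ below.

A *model* $\theta=(B,\Omega)$ is a system $\eta=B\eta+\zeta$ in any finite number $V\ge P$ of variables, of which the first $P$ are observed. Here $B$ has zero diagonal, $I-B$ is invertible, and $\Omega=\mathrm{Var}(\zeta)\succ0$. Latent variables are scaled to have unit disturbance variance, which does not affect the zeros of $B$ and $\Omega$. Means are unrestricted. The implied covariance matrix $\Sigma(\theta)$ is the leading $P\times P$ block of $(I-B)^{-1}\Omega(I-B)^{-T}$.

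The *size* $|\theta|$ is the number of nonzero entries of $B$ (paths) plus the number of nonzero entries of $\Omega$ above the diagonal (covariances). The usual count of covariance-structure parameters is $|\theta|+P$. A model is *recursive* if its paths form no directed cycle.

Fit is measured by the maximum likelihood discrepancy
$$D(A,A')=\mathrm{tr}(A'^{-1}A)-\log\det(A'^{-1}A)-P,$$
which is twice the Kullback–Leibler divergence $KL\{N(0,A)\,\|\,N(0,A')\}$. Put $\tilde A=A^{-1/2}A'A^{-1/2}$. Then $D$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\tilde A^{-1}$. Hence, if $D(A,A')\le1$, these eigenvalues lie in $[1/C,C]$ and
$$\|\tilde A-I\|^2+\|\tilde A^{-1}-I\|^2\le C\,D(A,A').\tag{1}$$
Conversely, $D(A,A')\le C\|\tilde A-I\|^2$ when $\|\tilde A-I\|\le1/2$.

Limits are taken as $P\to\infty$, under the following conditions.

**Condition A.** The population covariance matrix is $\Sigma^*=\Lambda\Phi\Lambda^T+\Psi$, where $\Lambda$ is $P\times q$ with $s$ nonzero entries and $\Psi$ is diagonal. For a constant $M$, the eigenvalues of $\Phi$ and $\Psi$ lie in $[1/M,M]$, and $\|\Lambda\|^2\le MP$.

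**Condition B.** We have $s\ge P$ and $q^2=o(s)$. For some $\alpha\in[0,1]$, $q=P^{\alpha+o(1)}$ and $s=P^{1+\alpha+o(1)}$.

**Condition C.** The search space $\Theta$ consists of all recursive models. If $\alpha=0$, it may instead consist of all models.

**Condition D.** The positions of the nonzero loadings are fixed, and the first $q$ rows of $\Lambda$ form the identity matrix. The other $s-q$ loadings are independent, with densities at most $M\sqrt{s/P}$. Condition A holds for every realization.

Condition A permits pervasive factors and any structural model among the factors that keeps $\Phi$ well conditioned. Under Condition B, the true model has size $(1+o(1))s$. The main case is $\alpha=0$, which includes a fixed number of factors with any loading pattern having $s\ge P$. For $\alpha>0$, a proportion $P^{-o(1)}$ of the loadings must be nonzero, but their positions are still arbitrary. Condition C leaves the number of latent variables to the search. Condition D is needed only for lower bounds on size. It holds, for example, when the free loadings are uniform on $\sqrt{P/s}\,[1/2,1]$, so it does not require any loading to be unusually weak.

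Define
$$m^*(\delta)=\min\{|\theta|:\theta\in\Theta,\ D(\Sigma^*,\Sigma(\theta))\le\delta\},\qquad \kappa(b)=\frac{1+b}{3+b+2\alpha}.$$

**Theorem 1 (size of the sparsest fitting model).** Assume Conditions A–C. Let $\delta=P^{-b+o(1)}$ with $b>0$, and fix $\varepsilon>0$. For all sufficiently large $P$,

(a) $m^*(\delta)\le(\kappa(b)+\varepsilon)s+P$ for every $\Lambda,\Phi,\Psi$;

(b) if Condition D also holds, $\Pr\{m^*(\delta)\le(\kappa(b)-\varepsilon)s-P\}\le P^{-\varepsilon s}$.

In particular, under Conditions A–D, $m^*(\delta)/s\to\kappa(b)$ in probability whenever the mean number $s/P$ of loadings per item tends to infinity.

The proof rests on three lemmas. A *network* is an acyclic system of paths leading from the $q$ factors, possibly through new latent variables, to the $P$ items. No path enters a factor or leaves an item. The *matrix* of the network is its $P\times q$ matrix of total effects.

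**Lemma 1.** Assume Condition B, and fix $\beta>0$ and $\kappa'$ with $\beta/(\beta+1+\alpha)<\kappa'<1$. For large $P$, every $P\times q$ matrix $\Lambda$ with $s$ nonzero entries admits a network with at most $\kappa's+P$ paths whose matrix $\Lambda'$ satisfies $\|\Lambda'-\Lambda\|\le P^{-\beta}\|\Lambda\|$.

**Proof:** We remove some loadings and let the others carry their digits.

*1. The digit expansion.* Let $u\ge1$ be an integer, and let $0<|y|\le|z_1|\le\dots\le|z_k|$. Put $y_0=y$. For $t=1,\dots,k$, let $h_t$ be a multiple of $u^{-t}$ nearest to $y_{t-1}/z_t$, and put $y_t=y_{t-1}-h_tz_t$. Then $|y_t|\le|z_t|u^{-t}/2$, so $|y_{t-1}/z_t|\le u^{1-t}$ for every $t$. Therefore
$$\Big|y-\sum_{t=1}^kh_tz_t\Big|\le\tfrac12|z_k|u^{-k},\qquad h_t\in u^{-t}\{-u,\dots,u\}.\tag{2}$$

Now take $k+r$ nonzero loadings of one item. Call the $k$ largest in magnitude *carriers*, remove the other $r$, and expand each removed loading by (2). Suppose that carrier $z_t$ belongs to factor $f_a$. Detach its path from $f_a$ and attach it, with the same coefficient, to the composite
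$$f_a+\sum_{a'}h_t^{(a')}f_{a'},\tag{3}$$
where $a'$ runs over the factors of the removed loadings. The total effects then reproduce the carriers exactly, and the removed loadings up to the error in (2). A composite is a new latent variable with at most $r+1$ incoming paths. It is built once and shared by all items that need it.

*2. The case $\alpha=0$.* Choose $\kappa''$ between $\beta/(\beta+1)$ and $\kappa'$. Choose an integer $L$ with $\kappa''+1/L<\kappa'$, and $\nu>0$ with
$$\beta':=(1-\nu)\kappa''/(1-\kappa'')>\beta.$$
Split the nonzero entries of each row into groups of size $L$ and at most one smaller group. For a group of size $g$, put $k=\lceil\kappa''g\rceil$ and $r=g-k$. If $r>0$, apply Step 1 with $u=\lceil P^{(1-\nu)/r}\rceil$.

Since $u^{-k}\le P^{-\beta'}$, the total error is at most $\sqrt L\,P^{-\beta'}\|\Lambda\|$. There are at most $s/L+P$ groups, so at most $\kappa''s+s/L+P$ loadings are retained. A composite is specified by $r$, $t$, $r+1$ factors and $r$ digits. The number of composites is therefore at most
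$$\sum_{r\le L}Lq^{r+1}\big(2\lceil P^{(1-\nu)/r}\rceil+1\big)^r=P^{1-\nu+o(1)}=o(s).$$
Each costs at most $L$ paths. This proves the case $\alpha=0$.

*3. The case $\alpha>0$.* Here digits are carried at both ends of a path. Choose positive integers $k,r$ and $\nu>0$ such that
$$k/(k+r)<\kappa',\qquad(1-\nu)(1+\alpha)(k-1)/r>\beta.\tag{4}$$
This is possible because $\kappa'/(1-\kappa')>\beta/(1+\alpha)$. Put
$$w=\lceil(Pq/s)\log^2P\rceil,\qquad u=\lceil P^{(1-\nu)/r}\rceil,\qquad v=\lceil P^{\alpha(1-\nu)/r}\rceil.$$
Then $w=P^{o(1)}$ and $v\le u$. Also $w\le q\le P$ for large $P$.

Discard the entries of magnitude at most $P^{-\beta-2}\|\Lambda\|$, which causes an error of at most $P^{-\beta-1}\|\Lambda\|$. Sort the rest into $O(\log P)$ classes, each with magnitudes in an interval $(\sigma/2,\sigma]$. Cut $\Lambda$ into $w\times w$ blocks, with smaller blocks at the borders. Within each class and block, split the entries of each row into *row groups* of size $k+r$, leaving at most one incomplete group. Form *column groups* in the same way. Only $O((Pq/w)\log P)=o(s)$ entries belong to an incomplete group.

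Regard each entry as an edge joining its row group to its column group. This bipartite graph has maximum degree at most $k+r$. By König's edge-coloring theorem, its edges can be colored with $k+r$ colors so that no group repeats a color. Every complete group then contains each color once.

Entries of colors $1,\dots,k$ are carriers. Any other entry is removed if both its groups are complete, and is otherwise kept as a direct path. In all, at most $sk/(k+r)+o(s)$ entries are retained.

Let $y$ be a removed entry. List as $z_1,\dots,z_{2k}$ the carriers of its row group in the color order $1,\dots,k$, followed by those of its column group in the order $k,\dots,1$. Put $\omega_t=u^{-t}$ for $0\le t\le k$, and $\omega_{k+t}=u^{-k}v^{-t}$ for $1\le t\le k$. Run the recursion of Step 1, now rounding $y_{t-1}/z_t$ to a multiple $h_t$ of $\omega_t$. All entries involved lie in one class, so
$$|y_t|\le\sigma\omega_t,\qquad|h_t|\le3\omega_{t-1}.\tag{5}$$
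Thus $h_t$ has at most $7u$ possible values if $t\le k$, and at most $7v$ if $t>k$. These values do not depend on $\sigma$.

Consider a carrier $z$ of color $t$ at position $(i,a)$. It supplies digit $t$ of each removed entry $(i,a')$ in its row group. It also supplies digit $2k+1-t$ of each removed entry $(i',a)$ in its column group. Replace it by the rank-one matrix
$$z\Big(e_i+\sum_{i'}h_{2k+1-t}^{(i',a)}e_{i'}\Big)\Big(e_a+\sum_{a'}h_t^{(i,a')}e_{a'}\Big)^T.\tag{6}$$
This is one path, with coefficient $z$, from a composite of at most $r+1$ factors to a latent variable with at most $r+1$ indicators. The number of distinct latent variables needed is at most
$$kq(8wu)^r+kP(8wv)^r\le P^{1+\alpha-\alpha\nu+o(1)}=o(s).$$
Hence the network has at most $\kappa's$ paths for large $P$.

Expanding (6) gives the carrier itself, the intended digit terms, and at most $r^2$ cross terms at positions $(i',a')$. Because the two color orders are opposite, (5) bounds every cross term by
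$$9\sigma\,\omega_{t-1}\omega_{2k-t}=9\sigma\,u^{-(t-1)}u^{-k}v^{-(k-t)}\le9\sigma\,\omega_{2k-1}.$$
A removed entry has residual at most $\sigma\omega_{2k}$. Thus each undiscarded entry $x$ contributes an error matrix of norm at most $18r|x|\omega_{2k-1}$, supported in its own block. The Cauchy–Schwarz inequality within blocks bounds the sum of these errors by $18rw\,\omega_{2k-1}\|\Lambda\|$. By (4), this is $o(P^{-\beta})\|\Lambda\|$. ∎

Let $n\ge1$ and $\Delta\ge1$. A subset of a Euclidean space has *type* $(n,\Delta)$ if, for every $d\ge0$, the polynomials of degree at most $d$, restricted to it, span a space of dimension at most $\Delta^n(d+n)^n/n!$. Subsets and affine images inherit the type.

**Lemma 2.** Let a set of type $(n,\Delta)$ lie in a ball of radius $R$, and let $0<\tau\le R$. The set contains a $\tau$-net with at most $\{CX(1+\log X)\}^n$ points, where $X=\Delta R/\tau$.

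**Proof:** It suffices to bound the number $L$ of points $x_1,\dots,x_L$ of the set with mutual distances greater than $\tau$. Let $T_j$ be the Chebyshev polynomial of degree $j=\lceil(R/\tau)\log_2(2L)\rceil$, and put
$$p_i(x)=T_j\Big(1+\frac{\tau^2-\|x-x_i\|^2}{2R^2}\Big).$$
For $i'\ne i$, the argument at $x_{i'}$ lies in $[-1,1]$, so $|p_i(x_{i'})|\le1$. On the other hand, $T_j(1+y)\ge(1+\sqrt{2y})^j/2$ for $y\ge0$, so
$$p_i(x_i)\ge\tfrac12(1+\tau/R)^j\ge\tfrac12\,2^{j\tau/R}\ge L.$$
The matrix $(p_i(x_{i'}))$ is strictly diagonally dominant. The $p_i$ are therefore linearly independent on the set, and $L\le\Delta^n(2j+n)^n/n!$.

For $y=L^{1/n}$, this gives $y\le CX(1+\log y)$. Since $1+\log y\le2\sqrt y$, we first obtain $y\le CX^2$, and then $y\le CX(1+\log X)$. ∎

**Lemma 3.** Let $m\ge0$ be an integer, $n=m+P\ge2$ and $1\le p\le P$. The set of matrices formed by the first $p$ columns of $\Sigma(\theta)$, over all models with $|\theta|\le m$, has type $(n,Cnp)$. If only recursive models are included, it has type $(n,Cn\log n)$.

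**Proof:** At most $2m$ latent variables touch a path or a covariance. By deleting or adding isolated ones, we may take $V=2n$. Every model then belongs to a *diagram*, that is, a choice of exactly $m$ paths and covariances that are allowed to be nonzero. A diagram has $n$ free parameters. The dimension to be bounded is at most the sum of the corresponding dimensions over all diagrams.

*1. General models.* There are at most $(2V^2)^m/m!\le(Cn)^n$ diagrams, because $V^m/m!\le\exp(V)$. Fix one, and let $\mathcal W$ be the complex Zariski closure of its set of matrices. It is irreducible, of some dimension $n'\le n$. By Chardin (1989), the polynomials of degree at most $d$ on such a variety span a space of dimension at most $\deg(\mathcal W)\binom{d+n'}{n'}$.

To bound the degree, let $J$ consist of the first $p$ columns of $I_V$. Introduce $V\times p$ matrices $Z_1,Z_2$ of unknowns, subject to
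$$(I-B)^TZ_1=J,\qquad(I-B)Z_2=\Omega Z_1.\tag{7}$$
Where $I-B$ is invertible, $\theta$ determines $Z_1$ and $Z_2$, and the first $P$ rows of $Z_2$ form the matrix of interest.

Impose $n'$ generic affine equations on these rows. They select $\deg(\mathcal W)$ points of $\mathcal W$, each with a complex parameter fiber of dimension $n-n'$. Then impose $n-n'$ generic affine equations on $\theta$. Each fiber now yields at least one isolated solution of the full system.

The $2Vp$ equations in (7) have degree at most one in $\theta$ and at most one in $(Z_1,Z_2)$. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $x^ny^{2Vp}$ in $(x+y)^{2Vp}x^{n-n'}y^{n'}$. Hence
$$\deg(\mathcal W)\le\binom{2Vp}{n'}\le\frac{(4np)^{n'}}{n'!}\le(Cp)^n.$$
Since $\binom{d+n'}{n'}\le(d+n)^n/n!$, summing over diagrams proves the first claim.

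*2. Recursive models.* Renumber the variables so that every path $i\to j$ has $i<j$. There are at most $V^P$ possible placements of the observed variables. Give the coefficient of $i\to j$ the weight $j-i$, and give each free entry of $\Omega$ the weight $V$. Weights telescope along directed routes, so each entry of $(I-B)^{-1}$ has weighted degree less than $V$. Each entry of $\Sigma(\theta)$ thus has weighted degree at most $3V$.

A polynomial of degree $d$ in these entries is a combination of monomials in $\theta$ of weighted degree at most $3Vd$. Denote the weights by $w_1,\dots,w_n$. Attach a unit cube to each exponent vector and compare with the volume of a simplex. This bounds the number of monomials by
$$\frac{(3Vd+\sum_lw_l)^n}{n!\prod_lw_l}\le\frac{(d+n)^n}{n!}\,3^n\prod_{\text{paths }i\to j}\frac V{j-i}.$$
Summed over all choices of $m$ paths and covariances, the last product is at most
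$$\frac1{m!}\Big\{\sum_{i<j}\Big(\frac V{j-i}+1\Big)\Big\}^m\le\frac{(CV^2\log V)^m}{m!}\le(CV\log V)^m\exp(V).$$
Multiplying by $3^nV^P$ gives at most $(Cn\log n)^n$. ∎

Lemma 1 builds on the table-sharing idea of Lupanov and its two-sided refinements by Nechiporuk and Pippenger, which concern discrete matrices (see Jukna & Sergeev, 2013). Related approximations of real matrices and vectors appear in Müller, Gäde, and Bereyhi (2021) and Akçakaya and Tarokh (2008). Here each path must retain a real coefficient while its position stores digits of other coefficients. Lemma 2 uses the linear-algebra method of Rónyai, Babai, and Ganapathy (2001); see Altschuler and Parrilo (2023) and Zhang and Kileel (2023) for related rank and covering bounds. The weights in Lemma 3 show that long chains of latent variables add nothing, to first order, to what Lemma 1 achieves.

**Proof of Theorem 1:** Put $\beta=(1+b)/2$. Then $\sqrt{P/\delta}=P^{\beta+o(1)}$ and $\kappa(b)=\beta/(\beta+1+\alpha)$.

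For (a), apply Lemma 1 with an exponent $\beta_1$ slightly larger than $\beta$ and with $\kappa'<\kappa(b)+\varepsilon$. Consider the joint normal laws of factors and items under $\Lambda$ and under $\Lambda'$. Marginalization does not increase their divergence, so
$$D(\Sigma^*,\Lambda'\Phi\Lambda'^T+\Psi)\le\mathrm{tr}\{\Psi^{-1}(\Lambda'-\Lambda)\Phi(\Lambda'-\Lambda)^T\}\le M^3P^{1-2\beta_1}<\delta.$$
Give the new latent variables independent disturbances with a small positive variance. By continuity, the discrepancy remains below $\delta$. After rescaling the latent variables, we have a recursive model of size at most $\kappa's+P+q^2$. This proves (a).

For (b), put $m=\lfloor(\kappa(b)-\varepsilon)s-P\rfloor$ and $n=m+P$. We may assume $m\ge0$. Suppose that some $\theta\in\Theta$ has $|\theta|\le m$ and discrepancy at most $\delta$. By (1),
$$\Sigma(\theta)=\Sigma^*+\Sigma^{*1/2}W\Sigma^{*1/2},\qquad\|W\|\le C\sqrt\delta.$$
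Put $G=[\Lambda\Phi^{1/2},\Psi^{1/2}]$. Then $\Sigma^{*1/2}=GU$, where $U=G^T\Sigma^{*-1/2}$ has operator norm one. By Condition D, the leading $q\times q$ block of $\Sigma^*$ has operator norm at most $2M$. Hence the matrix formed by the first $q$ columns of $\Sigma^{*1/2}$ has operator norm at most $\sqrt{2M}$.

Let $\Gamma$ be the lower-left $(P-q)\times q$ block of $\Sigma(\theta)$, and let $\Lambda_0$ consist of the last $P-q$ rows of $\Lambda$. The preceding facts give
$$\Gamma=\Lambda_0(\Phi+W_1)+W_2,\qquad\|W_1\|+\|W_2\|\le C\sqrt\delta.$$
For large $P$, $Z=(\Phi+W_1)^{-1}$ exists, and
$$\|Z\|_{op}\le2M,\qquad\|\Gamma\|\le C\sqrt P,\qquad\|\Lambda_0-\Gamma Z\|\le C\sqrt\delta.\tag{8}$$

By Lemma 3 and Condition C, the blocks $\Gamma$ of all models in $\Theta$ of size at most $m$ form a set of type $(n,P^{1+\alpha+o(1)})$. By Lemma 2, those of norm at most $C\sqrt P$ have a $\sqrt\delta$-net with at most $P^{(\beta+1+\alpha+o(1))n}$ points. A volume comparison gives a $\sqrt{\delta/P}$-net of $\{\|Z\|_{op}\le2M\}$, in operator norm, with $P^{O(q^2)}$ points. Neither net depends on $\Lambda$. By (8), $\Lambda_0$ lies within $C\sqrt\delta$ of a product of two net points.

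A Euclidean ball of radius $R$ in dimension $d$ has volume at most $(CR/\sqrt d)^d$. By Condition D, the probability that $\Lambda_0$ lies within $C\sqrt\delta$ of a given matrix is therefore at most $(C\sqrt{\delta/P})^{s-q}$. A union bound yields
$$\frac{\log\Pr\{m^*(\delta)\le m\}}{\log P}\le(\beta+1+\alpha)n-\beta s+o(s)\le-\varepsilon(\beta+1+\alpha)s+o(s),$$
which proves (b). ∎

We now turn to selection from data. Let $S$ be the unbiased sample covariance matrix of $N$ independent observations, and consider the PL criterion
$$IC_c(\theta)=N\,D(S,\Sigma(\theta))+c\,|\theta|.$$
AIC has $c=2$ and BIC has $c=\log N$. Slightly heavier weights, such as $\log N\log\log N$, are common in high dimensions (cf. Fan & Tang, 2013). The infimum need not be attained, so let $\hat\theta\in\Theta$ be any model whose criterion is within one of the infimum.

**Theorem 2 (size of the selected model).** Assume Conditions A–D and normal observations. Let $N=P^{a+o(1)}$ with $a>2$, and let $c=P^{o(1)}$ with $c/\log N\to\infty$. For every $\varepsilon>0$, with probability tending to one over the loadings and the sample,

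(a) $D(\Sigma^*,\Sigma(\hat\theta))\le Ccs/N$;

(b) $\displaystyle\Big|\,|\hat\theta|-\frac{a-\alpha}{a+2+\alpha}\,s\Big|\le P+\varepsilon s$.

**Proof:** We first work conditionally on $\Sigma^*$. Write $D_\theta=D(\Sigma^*,\Sigma(\theta))$, and put
$$\tilde S=\Sigma^{*-1/2}S\Sigma^{*-1/2},\qquad H_\theta=\Sigma^{*1/2}\Sigma(\theta)^{-1}\Sigma^{*1/2}-I.$$
Direct calculation gives
$$D(S,\Sigma(\theta))-D(S,\Sigma^*)=D_\theta+\mathrm{tr}\{(\tilde S-I)H_\theta\}.\tag{9}$$

*1. Localization.* We have $\mathbb E\|\tilde S-I\|^2=P(P+1)/(N-1)\to0$, so $D(S,\Sigma^*)\to0$ in probability. Comparison with the true model gives
$$IC_c(\hat\theta)\le N\,D(S,\Sigma^*)+2cs+1=o_p(N).$$
Thus $|\hat\theta|=o_p(N)$ and $D(S,\Sigma(\hat\theta))=o_p(1)$. By (1),
$$\|\Sigma^{*-1/2}\Sigma(\hat\theta)\Sigma^{*-1/2}-\tilde S\|\le\|\tilde S\|_{op}\,\|S^{-1/2}\Sigma(\hat\theta)S^{-1/2}-I\|=o_p(1).$$
Hence $|\hat\theta|\le N$, $D_{\hat\theta}\le1$ and $\|\tilde S-I\|\le1$ with probability tending to one.

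*2. A uniform bound.* Fix $m\le N$ and put $n=m+P$. Apply Lemmas 2 and 3, with $p=P$, to the matrices $\Sigma^{*-1/2}\Sigma(\theta)\Sigma^{*-1/2}$ with $|\theta|\le m$ and $D_\theta\le1$. By (1), they lie in a ball of constant radius, and inversion is Lipschitz on them. The corresponding matrices $H_\theta$ therefore have a $C/N$-net with at most $N^{Cn}$ points.

For a fixed symmetric $H$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\Pr\Big\{|\mathrm{tr}\{(\tilde S-I)H\}|>C\|H\|\big(\sqrt{x/N}+x/N\big)\Big\}\le2\exp(-x).$$
Take $x$ to be a large multiple of $n\log N$, and sum over the net and over $m\le N$. The total probability tends to zero. Replacing $H_\theta$ by a nearest net point changes the trace by at most $C/N$, and $\|H_\theta\|\le C\sqrt{D_\theta}$ by (1). So, with probability tending to one,
$$|\mathrm{tr}\{(\tilde S-I)H_\theta\}|\le\tfrac12D_\theta+C(|\theta|+P)\frac{\log N}N\tag{10}$$
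holds simultaneously for all $\theta$ with $|\theta|\le N$ and $D_\theta\le1$. The probability bounds in Steps 1 and 2 do not depend on $\Sigma^*$.

*3. Comparison.* We may assume $\varepsilon<1$. Put $\delta=cs/N=P^{-b+o(1)}$, where $b=a-1-\alpha>0$. Note that $\kappa(b)=(a-\alpha)/(a+2+\alpha)$. Theorem 1(a) provides a model $\theta^\circ$ with
$$D_{\theta^\circ}\le\delta/\log P,\qquad|\theta^\circ|\le(\kappa(b)+\varepsilon/2)s+P.$$
Insert (9) and (10) into $IC_c(\hat\theta)\le IC_c(\theta^\circ)+1$. Since $\log N=o(c)$ and $P\le s$, we obtain
$$\tfrac12ND_{\hat\theta}+(1-o(1))\,c|\hat\theta|\le c|\theta^\circ|+o(cs).$$
This proves (a) and the upper bound in (b). By (a), $|\hat\theta|\ge m^*(C\delta)$, so Theorem 1(b) gives the lower bound. ∎

PL therefore estimates the covariance matrix at nearly the parametric rate $s/N$, even over this unidentified search space. Yet when $s/P\to\infty$, it removes a fixed proportion of the parameters. For example, with $q=P^{o(1)}$ and $N=P^3$, the selected model has asymptotically three fifths as many parameters as the true one. The next result shows that neither a test of fit nor another parsimonious selection rule can prevent a reduction of this kind.

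**Corollary 1.** Assume Conditions A–C and normal observations, with $N=P^{a+o(1)}$ for some $a>0$. Fix $\varepsilon>0$ and $\pi\in(0,1)$, and put $m=(\kappa(a)+\varepsilon)s+P$.

(a) There is a recursive diagram of size at most $m$, chosen independently of the sample, such that every level-$\pi$ test of it rejects with probability at most $\pi+o(1)$ under $\Sigma^*$.

(b) Suppose that a selection rule returns a model of size at most $|\theta|$, with probability at least $1-\pi$, whenever the data come from a model $\theta\in\Theta$. Then under $\Sigma^*$ it returns a model of size at most $m$ with probability at least $1-\pi-o(1)$.

**Proof:** Apply Theorem 1(a) with $\delta=1/(N\log P)$ to obtain a recursive $\theta^\circ$ with $|\theta^\circ|\le m$. By Pinsker's inequality, the laws of the sample under $\Sigma^*$ and $\Sigma(\theta^\circ)$ differ in total variation by at most $\sqrt{N\delta/4}\to0$. Both claims follow. ∎

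Part (a) applies equally to a fresh validation sample of the same size.

Finally, we consider AIC and BIC themselves. The following result is not asymptotic, and it uses neither normality nor Conditions A–D. Given $S\succ0$ and a loading pattern with $q$ factors, suppose that $D(S,\Lambda\Phi\Lambda^T+\Psi)$ attains its minimum over loadings in that pattern, $\Phi\succ0$ and diagonal $\Psi\succ0$. Denote a minimizer by $(\tilde\Lambda,\tilde\Phi,\tilde\Psi)$, scaled so that $\tilde\Phi$ has unit diagonal, and let $\tilde\theta$ be the corresponding model. For the true pattern, $\tilde\theta$ is the oracle estimator.

**Theorem 3 (sample size required by AIC and BIC).** Let $\ell\ge2$, and suppose that $P_\ell\ge1$ rows of $\tilde\Lambda$ have at least $\ell$ nonzero entries. Put $R=\max_{i,a}\tilde\lambda_{ia}^2/\tilde\psi_i$. If $c>0$ and $\tilde\theta$ minimizes $IC_c$ over recursive models, then
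$$\frac Nc\ge\frac1R\Big\lfloor\frac{P_\ell}{8q^2\ell}\Big\rfloor^{2(\ell-1)}.\tag{11}$$

**Proof:** Let $u=\lfloor P_\ell/(8q^2\ell)\rfloor$. We may assume $u\ge1$. In each of the $P_\ell$ rows, choose $\ell$ nonzero loadings and apply Step 1 of Lemma 1 with $k=\ell-1$ and $r=1$. When a digit is zero, the carrier stays attached to its original factor. At most $2q^2\ell u$ composites are then needed, each with two incoming paths. The size therefore falls by at least $P_\ell-4q^2\ell u\ge P_\ell/2$.

Let $E$ be the resulting change in the matrix of total effects. It lies in the given pattern and has at most one nonzero entry in each treated row. By (2),
$$\mathrm{tr}(\tilde\Psi^{-1}E\tilde\Phi E^T)\le\tfrac14RP_\ell\,u^{-2(\ell-1)}.\tag{12}$$

To compare fits, we use the EM inequality for factor analysis (Rubin & Thayer, 1982). Draw $Y\sim N(0,S)$, and then draw $f$ from its conditional normal law given $Y$ under $\tilde\theta$. Define
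$$Q(\Lambda,\Phi)=\log\det\Phi+\mathbb E f^T\Phi^{-1}f+\mathbb E(Y-\Lambda f)^T\tilde\Psi^{-1}(Y-\Lambda f).$$
Jensen's inequality gives
$$D(S,\Lambda\Phi\Lambda^T+\tilde\Psi)-D(S,\Sigma(\tilde\theta))\le Q(\Lambda,\Phi)-Q(\tilde\Lambda,\tilde\Phi).\tag{13}$$
The left side is nonnegative within the pattern, so $(\tilde\Lambda,\tilde\Phi)$ minimizes $Q$ there. Minimality in $\Phi$ gives $\mathbb Eff^T=\tilde\Phi$. Since $Q$ is quadratic in $\Lambda$, minimality in $\Lambda$ gives
$$Q(\tilde\Lambda+E,\tilde\Phi)-Q(\tilde\Lambda,\tilde\Phi)=\mathrm{tr}(\tilde\Psi^{-1}E\tilde\Phi E^T).$$
Give the composites sufficiently small positive disturbance variances. By (12) and (13), the resulting recursive model $\theta$ satisfies
$$IC_c(\theta)-IC_c(\tilde\theta)\le\tfrac12NRP_\ell\,u^{-2(\ell-1)}-\tfrac12cP_\ell.$$
The left side is nonnegative by assumption, which proves (11). ∎

Suppose that $R$ is bounded and that a fixed proportion of the items have at least $\ell$ loadings. For fixed $q$ and $\ell$, Theorem 3 requires $N/c$ to be at least of order $P^{2(\ell-1)}$. If $\ell\to\infty$ and $q\le P^{1/2-\varepsilon}$ for some $\varepsilon>0$, no polynomial sample size suffices, as is seen by applying (11) with each fixed $\ell$. The same bound holds for SCAD and MCP when all nonzero paths and covariances of $\tilde\theta$ lie on the flat part of the penalty. In that case $c$ is the height of the flat part on the scale of $N\cdot D$, and no competitor pays more than $c$ per parameter.

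These results concern searches that may add latent variables. The added variables have very small disturbances relative to their variances. Fixing the correct number of factors, or bounding the collinearity of the latent variables, excludes our competitors, but a count of parameters does not. When $s/P$ is bounded, Theorems 1 and 2 determine the size only to within about one parameter per item, and we do not claim that the sample size in (11) is sufficient. For $\alpha>0$, the exact proportion for models with feedback remains open.
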